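# Nearly linear symmetric factorization of mobility matrices in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ambikasaran, O'Neil and Singh factor a positive-definite matrix as $WW^T$ in $O(n\log^2 n)$ operations when its off-diagonal blocks have bounded rank. This hypothesis fails for the Rotne–Prager–Yamakawa matrix of $n$ spheres filling a volume. Their cost then rises to $O(n^{7/3})$, and they leave a linear-cost factorization open. We settle this problem up to logarithmic factors. For every configuration whose centers are separated by a fixed fraction of the radius, a square factor with relative error $\varepsilon$ can be constructed, applied and inverted in $n\log^{O(1)}(n/\varepsilon)$ operations. The main step reduces incompressible flow through an arbitrary cloud of spheres to two graph Laplacians. We also show that the inverse matrix can have well-separated blocks of numerical rank $\Omega(n^{1/3})$, so passing to strong admissibility does not restore bounded ranks.

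**Key words.** Symmetric factorization, hierarchical matrix, mobility matrix, Stokes flow, graph Laplacian, matrix square root.

**AMS subject classifications.** 15A23, 65F08, 65F60, 76D07.

## 1. Introduction

Each step of a Brownian dynamics simulation requires a Gaussian vector whose covariance is the mobility matrix $M$ of the particles. A factorization $M=WW^T$ supplies such vectors. If $W$ can also be inverted, it recovers forces from velocities.

Consider spheres of radius one centered at $x_1,\dots,x_n\in\mathbb R^3$, in units with $k_BT/\eta=1$. Put $r=|x_i-x_j|$ and $e=(x_i-x_j)/r$. The Rotne–Prager–Yamakawa (RPY) matrix has the $3\times3$ blocks

$$
M_{ij}=\begin{cases}
\dfrac1{6\pi}\Big[\Big(1-\dfrac{9r}{32}\Big)I+\dfrac{3r}{32}ee^T\Big],& r<2,\\[2mm]
\dfrac1{8\pi r}\Big[I+ee^T+\dfrac{2}{3r^2}(I-3ee^T)\Big],& r\ge2.
\end{cases}
$$

Ambikasaran, O'Neil and Singh [1] factor hierarchically off-diagonal low-rank (HODLR) matrices by a recursion of low-rank updates to the identity. The cost is quadratic in the off-diagonal rank. For $M$ they obtain $O(n\log^2n)$ on a line, $O(n^2)$ on a surface and $O(n^{7/3})$ in a volume. We show that the nearly linear cost persists for all configurations, with no hypothesis on ranks.

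**Theorem 1.1.** *Fix $\rho>0$. Suppose that $|x_i-x_j|\ge\rho$ for $i\ne j$, and let $0<\varepsilon<1/2$. In $n\log^{O(1)}(n/\varepsilon)$ operations, a randomized algorithm constructs implicit representations of symmetric $3n\times3n$ matrices $W$ and $Y$. With probability at least $1-\varepsilon$,*

$$
(1-\varepsilon)M\preceq WW^T\preceq(1+\varepsilon)M,\qquad
\|YW-I\|\le\varepsilon,\qquad \|W-M^{1/2}\|\le\varepsilon .
$$

*Each of $W$ and $Y$ can be applied to a vector in $n\log^{O(1)}(n/\varepsilon)$ operations. The exponent is absolute, and the implied constant depends only on $\rho$.*

Non-overlapping spheres correspond to $\rho=2$. Nothing is assumed about the density, uniformity or diameter of the configuration. Operations are counted in exact real arithmetic.

To our knowledge, the best earlier guarantee for a square factor combines Fixman's polynomial approximation [2] with the fast multipole method [3, 4]. Its cost is $\tilde O(n\sqrt\kappa)$, where $\kappa$ is the condition number and $\tilde O$ hides logarithms. In a filled volume $\kappa\asymp n^{2/3}$. The positively split Ewald method [5] samples periodic suspensions of fixed volume fraction in nearly linear time. It uses additional noise on a grid and provides no square factor or inverse.

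| Method | Configurations | Output | Cost |
|---|---|---|---|
| HODLR factorization [1] | Filled volume | Square factor and inverse | $O(n^{7/3})$ |
| Polynomial methods [2–4] | Any separated | Square factor and inverse | $\tilde O(n^{4/3})$ |
| Split Ewald [5] | Periodic, fixed volume fraction | Samples | $\tilde O(n)$ |
| Theorem 1.1 | Any separated | Square factor and inverse | $\tilde O(n)$ |

*Table 1. Cost of factoring, or sampling from, the RPY matrix.*

More is known for scalar kernels. Sparse inverse Cholesky factors can be computed for elliptic Green's functions at homogeneously spaced points [6]. Inverses of polyharmonic and certain Matérn matrices have low-rank far fields [7], and strongly admissible solvers such as [8] are fast when these ranks stay small. Incompressibility changes the situation, because pressure travels a long way along channels between particles. We represent these channels by a graph.

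Several earlier ideas enter the construction. Network models of pores and suspensions appear in [9, 10], and the critical size of obstacles in Stokes flow is analyzed in [11]. Laplacians are used to precondition the pressure in [12], and scalar elliptic problems are reduced to graph Laplacians in [13]. Our contribution is a graph for which a two-sided bound holds uniformly over all configurations.

Section 2 reduces symmetric factorization to rough approximations of shifted inverses. Section 3 constructs these approximations for $M$. Section 4 assembles the algorithm and proves Theorem 1.1. Section 5 gives the lower bound on ranks, and Section 6 concludes.

## 2. Symmetric factorization from shifted inverses

The tools in this section are known. We record them in the form needed later.

### 2.1. A rational approximation

Computing square roots by quadrature of resolvents is standard [14]. For $x,k>0$,

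$$
\frac{2k}{\pi}\sum_{j\in\mathbb Z}\frac{e^{jk}}{x+e^{2jk}}
=x^{-1/2}\,\frac k\pi\sum_{j\in\mathbb Z}\operatorname{sech}\big(jk-\tfrac12\log x\big).
$$

By Poisson summation, the factor multiplying $x^{-1/2}$ differs from one by at most $2\sum_{m\ge1}\operatorname{sech}(\pi^2m/k)$. Let $\kappa\ge2$ and $0<\gamma<1/2$. Take $k\asymp1/\log(1/\gamma)$ and keep the terms with $|jk|\le C\log(\kappa/\gamma)$. This gives $O(\log^2(\kappa/\gamma))$ weights $\omega_j>0$ and shifts $0<t_j\le(\kappa/\gamma)^{O(1)}$ with

$$
\Big|x^{1/2}\sum_j\frac{\omega_j}{x+t_j}-1\Big|\le\gamma
\qquad(\kappa^{-1}\le x\le\kappa). \tag{2.1}
$$

### 2.2. Diagonally dominant systems

We use the theorem of Spielman and Teng [15]; see also [16]. Let $G$ be a weighted graph Laplacian, or a principal submatrix of one, with $m$ nonzero entries. For $0<\delta<1/2$, one can construct a symmetric linear operator $Z$ such that

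$$
(1-\delta)G^+\preceq Z\preceq(1+\delta)G^+ \tag{2.2}
$$

with probability at least $1-\delta$. The construction and each application cost $m\log^{O(1)}(m/\delta)$ operations.

### 2.3. The factorization

**Proposition 2.1.** *Let $A$ be symmetric with spectrum in $[\kappa^{-1},\kappa]$. Let $0<\delta<1/2$, and take $\gamma=\delta/(2\kappa^2)$ in (2.1). Suppose that for each shift $t=t_j$ a symmetric matrix $P_t$ satisfies*

$$
\chi^{-1}(A+tI)^{-1}\preceq P_t\preceq(A+tI)^{-1}.
$$

*Then there are symmetric $W,Y$ with $\|W-A^{1/2}\|\le\delta$ and $\|Y-A^{-1/2}\|\le\delta$. Each is applied using $O(\chi\log^3(\kappa/\delta))$ products with $A$ and the $P_t$.*

*Proof.* Write $A_t=A+tI$ and $m=\lceil\chi\log(1/\gamma)\rceil$. Set $Z_t=\sum_{i<m}(I-P_tA_t)^iP_t$. Then

$$
A_t^{1/2}Z_tA_t^{1/2}=I-(I-A_t^{1/2}P_tA_t^{1/2})^m,
$$

so $Z_t$ is symmetric and $(1-\gamma)A_t^{-1}\preceq Z_t\preceq A_t^{-1}$. By (2.1), $Y=\sum_j\omega_jZ_{t_j}$ satisfies $\|Y-A^{-1/2}\|\le2\gamma\sqrt\kappa$. Take $W=(AY+YA)/2$. ∎

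For a HODLR matrix, the algorithm of [1] provides every $P_t$ with $\chi=1$. The next section obtains a polylogarithmic $\chi$ for mobility matrices, whatever their off-diagonal ranks.

## 3. An approximate inverse of the mobility matrix

Constants in $\lesssim$ and $\asymp$ depend at most on $\rho$. For a function $u$, we write $\|u\|_\Omega$ for its $L^2(\Omega)$ norm and $\langle u\rangle_\Omega$ for its mean. A cube $Q$ has side $\ell(Q)$, volume $|Q|$ and concentric dilates $\lambda Q$.

Besides the Poincaré, Sobolev and trace inequalities, we use Bogovskii's theorem [17, §III.3]. On a bounded connected Lipschitz domain $\Omega$, every $g\in L^2(\Omega)$ of mean zero equals $\operatorname{div}w$ for some $w\in H_0^1(\Omega)^3$ with $\|\nabla w\|\le C_\Omega\|g\|$. The constant is invariant under translation and dilation. We need only cubes and the shell $Q\setminus\frac12Q$.

### 3.1. The variational form

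Let $\mathcal V$ be the Hilbert space of divergence-free fields $u\in L^6(\mathbb R^3)^3$ with finite norm $\|\nabla u\|$. Let $S_iu$ be the mean of $u$ over the surface of sphere $i$, and put $Su=(S_iu)_i$.

The block $M_{ij}$ is the average of the Stokes fundamental solution over spheres $i$ and $j$, also when they overlap [18, 19]. Thus $M=SS^*$, and for $s>0$,

$$
v^T(M+sI)^{-1}v=\min_{u\in\mathcal V}\ \|\nabla u\|^2+s^{-1}|Su-v|^2. \tag{3.1}
$$

**Lemma 3.1.** *There is $c=c(\rho)>0$ with $cI\preceq M\preceq nI$.*

*Proof.* The upper bound follows from $\operatorname{tr}M=n/(2\pi)$.

If $y$ is uniform on sphere $i$, then $|y-x_j|^2$ is uniform on an interval of length $4|x_i-x_j|$. Hence $y$ is within distance $\beta<1$ of the surface of sphere $j\neq i$ with probability at most $\beta/\rho$. Only boundedly many centers lie within distance 3 of $x_i$. We can therefore fix $\beta=\beta(\rho)$ so that, with probability at least $7/8$, $y$ is farther than $\beta$ from all other surfaces.

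Let $\eta\ge0$ be a smooth bump of radius $\beta/2$ centered at $e_3$, and put $w=\operatorname{curl}((|x|^2-1)\eta e_2)$. On the unit sphere its first component is $-2\eta x_3$. Its surface mean $\bar w$ is therefore nonzero.

Given $f=(f_i)$, a random rotation $R$ satisfies $f_i\cdot R\bar w\ge\frac12|f_i||\bar w|$ with probability at least $1/4$. So some rotation has this property and also places the bump center $x_i+Re_3$ farther than $\beta$ from all other surfaces. Let $w_i$ be the corresponding copy of $w$ on sphere $i$. The supports are disjoint, and $S_jw_i=0$ for $j\ne i$. With $u=\sum_i|f_i|w_i$,

$$
f^TMf\ge\frac{(f\cdot Su)^2}{\|\nabla u\|^2}\gtrsim|f|^2 .\qquad ∎
$$

### 3.2. The octree and the pore graph

Fix $t\ge0$ and set

$$
h=\frac{\min(1,\rho)}{2(1+t)}.
$$

Choose a cube $Q_0$ of side $2^Lh$, with $L\ge2$, such that $\frac12Q_0$ contains all the spheres. For each $i$, choose a dyadic subcube $Q_i$ of side $h$ containing $x_i$. These *particle cells* are distinct, and each lies inside its sphere.

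Starting at $Q_0$, split a cube $Q$ into eight children whenever $\ell(Q)>h$ and $5Q$ contains a particle cell. At most $125n$ cubes are split on each level, so this octree has $O(nL)$ cubes. Every particle cell is a leaf. We write $Q^+$ for the parent of $Q$.

The sides of touching leaves differ by a factor of at most two. Indeed, if a leaf $R$ touches $Q$ and $\ell(Q)\ge4\ell(R)$, then $5R^+\subset5Q$, so $Q$ is split.

Define the *content* $\mu$ of a dyadic cube from the bottom up. For cubes of side $h$, it equals $h$ on particle cells and zero otherwise. For larger cubes,

$$
\mu(R)=\min\Big\{\ell(R),\ \sum_{R'\text{ child of }R}\mu(R')\Big\}.
$$

Cubes outside $Q_0$ have content zero. By induction, the particle cells in $R$ are covered by cubes of side at least $h$ whose sides sum to $\mu(R)$.

Put $\theta=2^{-14}$. A cube $Q$ of the octree is *clear* if it is a leaf, or if $\mu(R)\le\theta\ell(Q)$ for all 125 dyadic cubes $R\subset5Q$ of side $\ell(Q)$. Otherwise it is *blocked*.

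The *pore graph* has the clear cubes of all levels as its vertices. Two of them are joined when their closures meet and their sides differ by a factor of at most two. The weight $w_e$ of an edge is the smaller of the two volumes. The degrees are bounded, and all leaves lie in one component.

Let $\mathcal L$ be the Laplacian of this graph. For a vector $b$ supported on the leaves with sum zero, put

$$
\|b\|_*^2=b^T\mathcal L^+b
=\sup_p\frac{(b\cdot p)^2}{p^T\mathcal Lp}
=\min_f\sum_e\frac{f_e^2}{w_e}. \tag{3.2}
$$

The supremum is over $p$ with $p^T\mathcal Lp>0$. The minimum is over flows with net outflow $b$.

### 3.3. The approximate inverse

An *interior face* is a square $\sigma=Q\cap Q'$ shared by two leaves. A *boundary face* is a face of a leaf that lies in $\partial Q_0$. For vectors $z_Q\in\mathbb R^3$ indexed by the leaves, define

$$
z^T\mathcal Az=\sum_\sigma\ell(\sigma)|z_Q-z_{Q'}|^2,\qquad
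(\mathcal Bz)_Q=\sum_{\substack{\sigma\subset\partial Q\\ \text{interior}}}\ell(\sigma)^2\,\frac{z_Q+z_{Q'}}2\cdot\nu .
$$

Here $z_{Q'}=0$ across a boundary face, and $\nu$ is the outward normal of $Q$. We extend $\mathcal Bz$ by zero to the other vertices of the pore graph. Its entries sum to zero. The matrix $\mathcal A$ consists of three copies of a grounded graph Laplacian.

An *extension* is a linear map $E:v\mapsto z$ such that $z_{Q_i}=v_i$ for all $i$, and $z^T\mathcal Az$ is at most four times its minimum under these constraints.

**Theorem 3.2.** *For every extension $E$, the matrix*

$$
P=E^T(\mathcal A+\mathcal B^T\mathcal L^+\mathcal B)E \tag{3.3}
$$

*satisfies*

$$
cL^{-6}(M+tI)^{-1}\preceq P\preceq CL^5(M+tI)^{-1},
$$

*where $c,C>0$ depend only on $\rho$.*

The proof takes five lemmas. The first two deal with discretization. The other three convert velocity fields into flows on the pore graph and back.

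Write $H=H_0^1(Q_0)^3$, with fields extended by zero. For $u\in H$, let $b(u)_Q=\int_Q\operatorname{div}u$ on the leaves. Define

$$
\mathcal N(v)=\min_{u\in H,\ \operatorname{div}u=0}\ \|\nabla u\|^2+h\sum_i|\langle u\rangle_{Q_i}-v_i|^2 .
$$

**Lemma 3.3.** *We have $\mathcal N(v)\asymp v^T(M+tI)^{-1}v$.*

*Proof.* Lemma 3.1 gives $M+tI\asymp M+h^{-1}I$, so we use (3.1) with $s=1/h$.

Let $B_i$ be the unit ball about $x_i$. The trace and Poincaré inequalities give $|S_iu-\langle u\rangle_{B_i}|\lesssim\|\nabla u\|_{B_i}$. The Hölder and Sobolev inequalities give

$$
|\langle u\rangle_{Q_i}-\langle u\rangle_{B_i}|
\le h^{-1/2}\|u-\langle u\rangle_{B_i}\|_{L^6(B_i)}
\lesssim h^{-1/2}\|\nabla u\|_{B_i}.
$$

The balls have bounded overlap, so $h\sum_i|S_iu-\langle u\rangle_{Q_i}|^2\lesssim\|\nabla u\|^2$. We may therefore replace surface means by cell means.

It remains to confine $u\in\mathcal V$ to $Q_0$. Take a cutoff $\eta$ equal to one on $\frac12Q_0$ and zero outside $Q_0$, with $\|\nabla\eta\|_{L^3}\lesssim1$. Then $\||\nabla\eta|u\|\lesssim\|\nabla u\|$, and $\nabla\eta\cdot u$ has mean zero. Subtract from $\eta u$ a Bogovskii solution of $\operatorname{div}w=\nabla\eta\cdot u$ in the shell. The result is divergence-free, belongs to $H$, equals $u$ on $\frac12Q_0$, and has norm $\lesssim\|\nabla u\|$. ∎

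**Lemma 3.4.** *Put $J(z,u)=\|\nabla u\|^2+\sum_{Q\text{ leaf}}\ell(Q)|z_Q-\langle u\rangle_Q|^2$.*

*(a) For every $z$ and $u\in H$, we have $z^T\mathcal Az+\|\mathcal Bz-b(u)\|_*^2\lesssim J(z,u)$.*

*(b) For every $z$ there is $u_z\in H$ with $\langle u_z\rangle_Q=z_Q$ on all leaves and $\|\nabla u_z\|^2\lesssim z^T\mathcal Az$.*

*Proof.* (a) For each face $\sigma$ of a leaf $Q$, the trace inequality gives $\ell(\sigma)|\langle u\rangle_\sigma-\langle u\rangle_Q|^2\lesssim\|\nabla u\|_Q^2$. Hence

$$
\sum_Q\sum_{\sigma\subset\partial Q}\ell(\sigma)|\langle u\rangle_\sigma-z_Q|^2\lesssim J(z,u).
$$

This bounds $z^T\mathcal Az$. It also bounds the energy in (3.2) of the flow

$$
f_\sigma=\ell(\sigma)^2\big(\tfrac12(z_Q+z_{Q'})-\langle u\rangle_\sigma\big)\cdot\nu,
$$

because the edge $QQ'$ has weight $\ell(\sigma)^3$. The net outflow of this flow is $\mathcal Bz-b(u)$.

(b) Take a partition of unity $\psi_Q$ subordinate to the dilated leaves $\frac54Q$, with $|\nabla\psi_Q|\lesssim1/\ell(Q)$. Let $z^\circ$ vanish on the leaves touching $\partial Q_0$ and equal $z$ elsewhere. Put $u=\sum_Qz_Q^\circ\psi_Q\in H$.

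On a leaf $Q$, both $|u-z_Q|$ and $\ell(Q)|\nabla u|$ are $\lesssim\max|z^\circ_{Q'}-z_Q|$, where $Q'$ ranges over the leaves meeting $Q$. Two touching leaves are connected through at most three faces around a common point. Thus $J(z,u)\lesssim z^T\mathcal Az$.

Finally, add $(z_Q-\langle u\rangle_Q)\beta_Q$ on each leaf, where $\beta_Q\in H_0^1(Q)$ has mean one and $\|\nabla\beta_Q\|^2\lesssim\ell(Q)$. ∎

The next lemma shows that the graph has enough edges.

**Lemma 3.5.** *If $u\in H$ and $\langle u\rangle_{Q_i}=0$ for all $i$, then $\|b(u)\|_*^2\lesssim L^5\|\nabla u\|^2$.*

*Proof.* We first show that every blocked cube satisfies

$$
\ell(Q)^{-2}\|u\|_Q^2\lesssim L^2\|\nabla u\|_{5Q}^2. \tag{3.4}
$$

This is a capacitary Poincaré inequality in the sense of Maz'ya [20], and we prove it with a Frostman measure.

Choose $R\subset5Q$ of side $\ell(Q)$ with $\mu(R)>\theta\ell(Q)$. Distribute the mass $\mu(R)$ down to the particle cells, dividing it at each step in proportion to the contents of the children. A dyadic subcube $R'$ then has mass $m(R')\le\mu(R')\le\ell(R')$. Telescoping from $R$ to the cells, and using Cauchy–Schwarz and then Poincaré on each level, we get

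$$
\begin{aligned}
\mu(R)|\langle u\rangle_R|
&\le\sum_{R'\subsetneq R}m(R')\,|\langle u\rangle_{R'}-\langle u\rangle_{R'^+}|\\
&\lesssim\Big(\sum_{R'}\frac{m(R')^2}{\ell(R')}\Big)^{1/2}L^{1/2}\|\nabla u\|_R
\le L\,\mu(R)^{1/2}\|\nabla u\|_R .
\end{aligned}
$$

The Poincaré inequality on $5Q$ now gives (3.4).

Let $p$ be a function on the clear cubes, and write $\mathcal E=p^T\mathcal Lp$. The *top* of a clear cube $Q$ is its highest ancestor that can be reached through clear cubes alone, possibly $Q$ itself. Let $\hat p_Q$ be the value of $p$ at the top. For any family $\mathcal F$ of clear cubes with disjoint interiors, Cauchy–Schwarz along the chains of ancestors gives

$$
\sum_{Q\in\mathcal F}|Q|\,|p_Q-\hat p_Q|^2
\le L\sum_{R,\,R^+\text{ clear}}|R|\,|p_R-p_{R^+}|^2\le L\mathcal E. \tag{3.5}
$$

Taking $\mathcal F$ to be the leaves, we find $|(p-\hat p)\cdot b(u)|\lesssim(L\mathcal E)^{1/2}\|\nabla u\|$. The remaining term is

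$$
\hat p\cdot b(u)=\sum_{\sigma=Q\cap Q'}(\hat p_Q-\hat p_{Q'})\int_\sigma u\cdot\nu .
$$

Only faces whose two leaves have different tops $T,T'$ contribute. Label them so that $\ell(T)\le\ell(T')$. Let $R$ be the cube of side $\max(\ell(T),\ell(Q'))$ on the chain from $Q'$ to $T'$. Then $R$ is clear, $\hat p_R=\hat p_{Q'}$, and $\ell(T)\le\ell(R)\le2\ell(T)$.

We have $R\ne T$, and $R$ is either a leaf or of the same size as $T$. So their interiors are disjoint, $\sigma\subset\partial T$, and $TR$ is an edge. In particular $T\ne Q_0$, so $T^+$ is blocked. The trace inequality and (3.4) give

$$
\Big(\int_{\partial T}|u|\Big)^2\lesssim L^2|T|\,\|\nabla u\|_{5T^+}^2 .
$$

Group the faces by the pair $(T,R)$. Each cube occurs in boundedly many pairs, and each point lies in $O(L)$ of the cubes $5T^+$. Hence

$$
|\hat p\cdot b(u)|^2
\lesssim\Big(\sum_{(T,R)}|T|\big(|p_T-p_R|^2+|p_R-\hat p_R|^2\big)\Big)L^3\|\nabla u\|^2 .
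$$

By (3.5), applied on each level, the sum is $\lesssim L^2\mathcal E$. The lemma follows from (3.2). ∎

For the converse, every edge must be realized by a velocity field that avoids the particles. Multiplying a field by a cutoff would change its divergence. Correcting it one scale at a time could lose a constant factor per scale, and so a power of $n$ in total.

We instead construct a map that collapses the obstacles and loses only a factor $1+O(1/L)$ per scale. The argument borrows from Lipschitz truncation [21] and from the width functions of [22].

**Lemma 3.6.** *Consider finitely many cubes with sides $r_k\ge h$ and $\sum_kr_k\le\mu\le2^Lh$. There is a smooth map $F:\mathbb R^3\to\mathbb R^3$, constant on each cube and with 2-Lipschitz components, such that*

$$
|F(x)-x|_\infty\le30\mu\quad\text{for all }x,\qquad \|D^2F\|^2\lesssim L^5\mu .
$$

*Proof.* We construct the first component; the others are analogous. Put

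$$
K=L+3,\qquad \tau=\frac1{24K},\qquad \ell_j=6\mu2^{-j},\qquad \lambda_j=(1-12\tau)^{-j}.
$$

Then $\ell_K<h$ and $\lambda_K\le2$. Let $y_k$ be the center of cube $k$. Let $B_k^j$ be the closed ball about $y_k$ of radius $r_k+2\min(r_k,\ell_j)$.

Define the pseudometric $d_j(x,y)$ as the infimum, over polygonal paths from $x$ to $y$, of the length outside $\bigcup_kB_k^j$. Then $d_j\le d_{j+1}$. A function is $\lambda$-Lipschitz for $d_j$ exactly when it is $\lambda$-Lipschitz in the usual sense and constant on each $B_k^j$. Projection by $y\mapsto|y-x|$ gives the following fact.

(∗) If a path from $x$ reaches distance $r$ from $x$, its length outside a family of balls is at least $r$ minus the total diameter of those balls that meet $\bar B(x,r)$.

We construct functions $g_j$ and smooth functions $f_j$, for $0\le j\le K$, with three properties:

1. $g_j$ is $\lambda_j$-Lipschitz for $d_j$, and $f_j$ is $\lambda_j$-Lipschitz in the usual sense.
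2. $|f_j-g_j|\le\lambda_j\ell_j$.
3. $f_j=g_j$ on $B_k^{j+1}$ whenever $r_k\ge\ell_j$.

Start with $f_0(x)=e_1\cdot x$ and $g_0(x)=\inf_y\{f_0(y)+d_0(x,y)\}$. By (∗), $d_0(x,y)\ge|x-y|-6\mu$, so $f_0-\ell_0\le g_0\le f_0$. Property 3 is vacuous.

Suppose that $f_j$ and $g_j$ are given. Call $B_k^{j+1}$ *large* if $r_k\ge\ell_j$ and *small* otherwise. Call a point $x$ *good* if

$$
\sum_{k\text{ small},\ |y_k-x|\le r}r_k\le\tau r\qquad\text{for all }0<r\le2\ell_j/\tau .
$$

By the Vitali covering lemma, the set of points that are not good has volume

$$
\lesssim\ell_j^2\mu/\tau^3. \tag{3.6}
$$

If $x$ is good, then $r_k\le\tau|x-y_k|$ for every small ball. A small ball meeting $\bar B(x,r)$ therefore has its center in $\bar B(x,2r)$. For $r\le\ell_j/\tau$, the total diameter of these balls is at most $12\tau r$.

Let $Z$ be the union of the good points and the large balls. We claim that $f_j|_Z$ is $\lambda_{j+1}$-Lipschitz for $d_{j+1}$.

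First take a path from a good point $x$ to any point $y$ that meets the large balls at most at its end. Let $s$ be its length outside all the balls. If $|x-y|\le\ell_j/\tau$, then (∗) gives $s\ge(1-12\tau)|x-y|$. Hence $|f_j(x)-f_j(y)|\le\lambda_{j+1}s$. Otherwise $s\ge(1-12\tau)\ell_j/\tau$, and comparison with $g_j$ gives

$$
|f_j(x)-f_j(y)|\le\lambda_js+2\lambda_j\ell_j\le\lambda_{j+1}s .
$$

Now take a path between points of $Z$ that meets a large ball, and cut it at its first and last points in large balls. The outer pieces are trivial or, up to reversal, of the type just treated. At both ends of the middle piece we have $f_j=g_j$, so Property 1 applies to that piece. This proves the claim.

Form the McShane extension

$$
G(x)=\inf_{y\in Z}\{f_j(y)+\lambda_{j+1}d_{j+1}(x,y)\},
$$

and let $g_{j+1}$ be the pointwise median of $g_j-2\ell_j$, $G$ and $g_j+2\ell_j$. This function is $\lambda_{j+1}$-Lipschitz for $d_{j+1}$. It equals $f_j$ on $Z$ and differs from $f_j$ by at most $4\ell_j$ everywhere.

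Put $f_{j+1}=\varrho*g_{j+1}$, where $\varrho$ is a standard mollifier of radius $\ell_{j+1}$. Properties 1 and 2 are immediate. Property 3 holds because the radii of $B_k^{j+1}$ and $B_k^{j+2}$ differ by $\ell_{j+1}$ when $r_k\ge\ell_{j+1}$.

Since $D^2f_{j+1}=\varrho*D^2f_j+(D^2\varrho)*(g_{j+1}-f_j)$, Young's inequality and (3.6) give

$$
\|D^2f_{j+1}\|\le\|D^2f_j\|+C\ell_j^{-2}\|g_{j+1}-f_j\|
\le\|D^2f_j\|+C'(\mu/\tau^3)^{1/2}.
$$

As $D^2f_0=0$, we obtain $\|D^2f_K\|^2\lesssim K^5\mu$. By Property 3, $f_K$ is constant on each cube. Finally, $|f_K-f_0|\le\ell_0+2\sum_{j\le K}\ell_j\le30\mu$. ∎

**Lemma 3.7.** *For every $u\in H$ there is $w\in H$ with $\operatorname{div}w=\operatorname{div}u$ and*

$$
\|\nabla w\|^2+h\sum_i|\langle w\rangle_{Q_i}|^2\lesssim\|\nabla u\|^2+L^6\|b(u)\|_*^2 .
$$

*Proof.* We assign a map $F_Q$ to each clear cube. For a leaf it is the identity. For any other clear cube, the particle cells in $5Q$ are covered by cubes of total side at most $125\theta\ell(Q)$, and we take $F_Q$ from Lemma 3.6. In both cases

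$$
|F_Q(x)-x|_\infty\le\ell(Q)/4,\qquad |DF_Q|\lesssim1,\qquad \|D^2F_Q\|^2\lesssim L^5\ell(Q).
$$

If $\ell(Q)>h$, then $DF_Q=0$ on all particle cells in $5Q$. For a leaf of this size, there are no such cells.

Fix a smooth function $\phi$ of integral one supported in $(-\frac14,\frac14)^3$. With $y_Q$ the center of $Q$, put

$$
\Phi_Q=(F_Q-y_Q)/\ell(Q),\qquad \phi_Q=\phi(\Phi_Q)\det D\Phi_Q .
$$

For a leaf, $\phi_Q$ is supported in $Q$, has integral one, and satisfies $\|\phi_Q\|^2\lesssim1/|Q|$.

For an oriented edge $e=QQ'$, let $\Phi_s=s\Phi_Q+(1-s)\Phi_{Q'}$ and

$$
u_e=\int_0^1\phi(\Phi_s)\operatorname{adj}(D\Phi_s)(\Phi_Q-\Phi_{Q'})\,ds .
$$

The Piola identity gives the homotopy formula of degree theory,

$$
\partial_s\big[\phi(\Phi_s)\det D\Phi_s\big]=\operatorname{div}\big[\phi(\Phi_s)\operatorname{adj}(D\Phi_s)\,\partial_s\Phi_s\big].
$$

Therefore $\operatorname{div}u_e=\phi_Q-\phi_{Q'}$.

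If $\phi(\Phi_s(x))\ne0$, then

$$
\zeta=s\frac{x-y_Q}{\ell(Q)}+(1-s)\frac{x-y_{Q'}}{\ell(Q')}\in(-\tfrac12,\tfrac12)^3 .
$$

The point $x$ is a convex combination of $y_Q+\ell(Q)\zeta$ and $y_{Q'}+\ell(Q')\zeta$. So $u_e$ is supported in the convex hull of $Q\cup Q'$, which lies in $Q_0\cap5Q\cap5Q'$. With $\ell=\ell(Q)$, we have there

$$
|u_e|\lesssim\ell^{-2},\qquad |\nabla u_e|\lesssim\ell^{-3}+\ell^{-2}\big(|D^2F_Q|+|D^2F_{Q'}|\big).
$$

It follows that $\|\nabla u_e\|^2\lesssim L^5/w_e$. If both cubes have side greater than $h$, then $D\Phi_s=0$ on the particle cells in $5Q\cap5Q'$. In that case $u_e$ vanishes on every particle cell.

Let $f$ be the minimizing flow for $b(u)$ in (3.2), and put $w'=\sum_ef_eu_e$. The sources at vertices other than leaves cancel, so

$$
\operatorname{div}w'=\sum_{Q\text{ leaf}}b(u)_Q\,\phi_Q .
$$

Each point lies in $O(L)$ of the supports. Hence $\|\nabla w'\|^2\lesssim L^6\|b(u)\|_*^2$.

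Only edges with $w_e=h^3$ contribute on particle cells. Each such support meets boundedly many cells, and each cell meets boundedly many such supports. Thus

$$
h\sum_i|\langle w'\rangle_{Q_i}|^2\lesssim\sum_{w_e=h^3}f_e^2h^{-3}\le\|b(u)\|_*^2 .
$$

On each leaf, $\operatorname{div}(u-w')$ has mean zero and norm $\lesssim\|\nabla u\|_Q$. Solve for this remainder in $H_0^1(Q)^3$ by Bogovskii's theorem, and call the sum of the solutions $w''$. Then $\|\nabla w''\|\lesssim\|\nabla u\|$. The Poincaré inequality gives $h|\langle w''\rangle_{Q_i}|^2\lesssim\|\nabla w''\|_{Q_i}^2$. Take $w=w'+w''$. ∎

*Proof of Theorem 3.2.* Let $z=Ev$, so that $v^TPv=z^T\mathcal Az+\|\mathcal Bz\|_*^2$. By Lemma 3.3, it suffices to compare this quantity with $\mathcal N(v)$.

Lemma 3.4 gives $\|\nabla u_z\|^2+\|b(u_z)\|_*^2\lesssim v^TPv$. Apply Lemma 3.7 to $u_z$. The field $u_z-w$ is divergence-free, and its mean on $Q_i$ is $v_i-\langle w\rangle_{Q_i}$. Hence $\mathcal N(v)\lesssim L^6v^TPv$.

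Conversely, let $u$ attain $\mathcal N(v)$. Put $z'_{Q_i}=v_i$, and $z'_Q=\langle u\rangle_Q$ on the other leaves. Then $J(z',u)=\mathcal N(v)$ and $b(u)=0$, so Lemma 3.4(a) gives

$$
z'^T\mathcal Az'+\|\mathcal Bz'\|_*^2\lesssim\mathcal N(v).
$$

Since $E$ is an extension, we also have $z^T\mathcal Az\lesssim\mathcal N(v)$. The difference $y=z-z'$ vanishes on the particle cells. Lemmas 3.4 and 3.5, applied to $u_y$, give

$$
\|\mathcal By\|_*^2\lesssim L^5y^T\mathcal Ay\lesssim L^5\mathcal N(v).
$$

Therefore $v^TPv\lesssim L^5\mathcal N(v)$. ∎

**Remark 3.8.** The maps $F_Q$ occur only in the proof. Applying (3.3) requires sparse products and diagonally dominant solves.

## 4. The algorithm

We now prove Theorem 1.1. Set $\delta=c\varepsilon/\sqrt n$, with $c=c(\rho)$ sufficiently small.

**Step 1: Shorten empty gaps.** Sort the centers along each coordinate axis. Reduce every gap longer than $R_0=Cn/\delta$ to length $R_0$. For each pair of centers, either the difference vector is unchanged, or the old and new distances are both at least $R_0$.

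Since $\|M_{ij}\|=O(1/r)$, the new mobility matrix $M'$ satisfies $\|M'-M\|\le\delta/2$. The centers remain $\rho$-separated, and their diameter is $O(n^2/\delta)$. This step costs $O(n\log n)$.

**Step 2: Prepare a fast product.** Construct a symmetric $A$ with $\|A-M'\|\le\delta/2$ by a standard multipole or interpolation scheme [4, 23].

For example, use an octree whose finest boxes have side 2, and store directly the $O(n)$ interactions between equal or adjacent finest boxes. Between nonadjacent boxes, the kernel is a sum of two homogeneous real-analytic functions. Chebyshev interpolation therefore converges geometrically, at a rate independent of the level. Constructing and applying $A$ costs $n\log^{O(1)}(n/\varepsilon)$. By Lemma 3.1, we may take $\kappa=O(n)$ in Proposition 2.1.

**Step 3: Build the graphs.** For each of the $O(\log^2(n/\varepsilon))$ shifts, form the octree, the contents, and the matrices $\mathcal A,\mathcal B,\mathcal L$ for the new centers. The shifts and the diameter are polynomial in $n/\varepsilon$, so $L=O(\log(n/\varepsilon))$. Each tree has $N=O(nL)$ cubes, and each matrix has $O(N)$ nonzero entries. They are assembled in $\tilde O(N)$ operations.

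**Step 4: Build the approximate inverses.** Let $p$ index the particle cells and $f$ the other leaves. The minimizing extension is $E_*v=(v,-\mathcal A_{ff}^{-1}\mathcal A_{fp}v)$. Define $E$ by replacing the inverse with an operator from (2.2) of accuracy $\delta'$. In the norm defined by $\mathcal A$,

$$
|(E-E_*)v|_{\mathcal A}^2\le\delta'^2\,v^T\mathcal A_{pp}v\lesssim\delta'^2h|v|^2\le\delta'^2N^2|E_*v|_{\mathcal A}^2 .
$$

For the last inequality, join each particle cell to the boundary through at most $N$ faces, each of weight at least $h$, and apply Cauchy–Schwarz. Thus $E$ is an extension once $\delta'\le c/N$.

Replace $\mathcal L^+$ in (3.3) by an operator from (2.2) as well. Choose $\delta'$ polynomially small in $\varepsilon/n$, so that all these constructions succeed together with probability at least $1-\varepsilon$. By Theorem 3.2 and $A+tI\asymp M'+tI$, scaling the result by a constant times $L^{-5}$ gives a matrix $P_t$ as in Proposition 2.1, with $\chi=O(L^{11})$. A product with $P_t$ costs $n\log^{O(1)}(n/\varepsilon)$.

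**Step 5: Form the factors.** Take $W$ and $Y$ from Proposition 2.1. Their application cost is $n\log^{O(1)}(n/\varepsilon)$. Both $A$ and $M$ are bounded below by a fixed multiple of $I$, so $\|A^{\pm1/2}-M^{\pm1/2}\|\lesssim\delta$. Consequently

$$
\|W-M^{1/2}\|\lesssim\delta,\qquad \|W^2-M\|+\|YW-I\|\lesssim\sqrt n\,\delta .
$$

Lemma 3.1 and the choice of $\delta$ give the three inequalities of Theorem 1.1. ∎

## 5. An example with large far-field rank

The matrix $M$ has low numerical rank between well-separated groups of spheres. Its inverse need not, even at the accuracy of a preconditioner.

**Proposition 5.1.** *Let $\chi\ge1$ and $R\ge C\sqrt\chi$. There is a configuration of $n\asymp R^3$ non-overlapping spheres with two groups $I_1,I_2$, whose distance exceeds their diameters, such that every symmetric $X$ with $M^{-1}\preceq X\preceq\chi M^{-1}$ satisfies*

$$
\operatorname{rank}X_{I_1I_2}\ge c\,n^{1/3}/\sqrt\chi .
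$$

*Proof.* Use cylindrical coordinates $(r,\vartheta,z)$. Put $s^2=C_1\sqrt\chi R$, where $C_1\le C$ is a large constant. Place $m=\lfloor R/s\rfloor^2$ squares $\Pi_k$ of side $s$, with disjoint interiors, in the region $[R,2R]\times[0,R]$ of the $(r,z)$ plane. Revolving the squares $\frac13\Pi_k$ about the axis produces $m$ circular channels.

Put spheres at the points of $2\mathbb Z^3\cap[-3R,3R]^3$. Delete those centered in a channel, except where $|\vartheta|\le0.2$ or $|\vartheta-\pi|\le0.2$. The spheres remaining in the channels form the groups $I_1$ and $I_2$. Their diameters are below $1.7R$, and their distance exceeds $1.9R$.

Take the following smooth functions, the first two obtained by scaling fixed profiles:

- $\beta_k(r,z)\ge0$ has height one and is supported in $\frac14\Pi_k$.
- $\eta_k(r,z)$ equals one on $\frac12\Pi_k$ and is supported in $\Pi_k$.
- $\xi(\vartheta)$ rises from zero to one on $[-0.1,0.1]$, falls to zero on $[\pi-0.1,\pi+0.1]$, and is locally constant elsewhere.

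For $\alpha\in\mathbb R^m$, put $u=\sum_k\alpha_k\beta_ke_\vartheta$ and $p=\xi\sum_k\alpha_k\eta_k$. Then $u\in\mathcal V$ and

$$
\|\nabla u\|^2+\|\nabla p\|^2\lesssim R|\alpha|^2 .
$$

We have $Su=v_1+v_2$, with $v_j$ supported on $I_j$. Let $u'\in\mathcal V$ have least norm subject to $Su'=v_1$, so that $\|\nabla u'\|^2=v_1^TM^{-1}v_1$. Let $u_1$ equal $u$ where $\cos\vartheta>0$ and zero elsewhere.

Consider the cubes of side 2 centered at the lattice points. Each one that meets the support of $\nabla p$ has kept its sphere. On such a cube, $u_1$ is identically $u$ or identically zero, and $u'-u_1$ has mean zero over the sphere. Since $\int u'\cdot\nabla p=0$, the Poincaré inequality on these cubes gives

$$
s^2|\alpha|^2\asymp\int u_1\cdot\nabla p=\int(u_1-u')\cdot\nabla p
\lesssim\big(\|\nabla u'\|+\|\nabla u\|\big)\sqrt R\,|\alpha| .
$$

For $C_1$ large, this implies $\|\nabla u'\|^2>\chi\|\nabla u\|^2$ whenever $\alpha\ne0$.

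If $\operatorname{rank}X_{I_1I_2}<m$, we can choose $\alpha\ne0$ with $X_{I_1I_2}v_2=0$. Then

$$
\|\nabla u'\|^2\le v_1^TXv_1\le(Su)^TX(Su)\le\chi(Su)^TM^{-1}(Su)\le\chi\|\nabla u\|^2,
$$

a contradiction. The rank is therefore at least $m\gtrsim R/\sqrt\chi$. ∎

Each channel in this example carries an independent signal between the two groups. A low-rank block needs a separate column for each channel, whereas the pore graph represents all of them by local edges.

## 6. Conclusion

The nearly linear symmetric factorization that [1] obtains under bounded off-diagonal rank extends to the RPY matrix of every separated configuration in three dimensions. Up to logarithms, the exponent of $n$ falls to one, from $7/3$ in [1] and $4/3$ for polynomial methods. The factor approximates the principal square root, and its inverse can be applied at the same cost.

The result is asymptotic. The logarithmic exponent and the constants are large, and we have not implemented the method or analyzed its rounding errors. The bound for general HODLR matrices is unchanged, and unlike [1], our factorization does not provide the determinant. We leave open a strictly linear bound, the determinant, and configurations with arbitrarily close centers.
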